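\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\def\C{\mathbb{C}}
\def\la{\lambda}
\def\cL{\mathcal{L}}
\def\cK{\mathcal{K}}
\def\cC{\mathcal{C}}
\def\cO{\mathcal{O}}
\def\cV{\mathcal{V}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Lower bounds on the growth of compact local\\ Smith-McMillan transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Toeplitz rank search of Noferini and Van Dooren reduces a rational matrix to a compact
local Smith-McMillan form by a polynomial transformation. We study how small such a
transformation can be when the underlying Toeplitz matrices have condition number at most
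$\gamma$. Let $s$ be the difference between the extreme structural indices, and allow the
column degrees to exceed by $\ell$ the bounds met by the rank search. For full column rank,
a fixed number $n\ge2$ of columns and any fixed $\gamma>1$, the best worst-case growth is
$\exp(\Theta(s/(\ell+1)))$, up to constant factors. The same law holds when each column may
depend on $\ell$ additional Laurent coefficients. If instead the normal rank $r$ is less than
$n$, growth at most $2\gamma\sqrt r$ is attainable with no additional degree. An example shows
that no exponent below $1/2$ works for all $\gamma$, whatever the degree.
\end{abstract}

\section{Introduction}

The behaviour of a linear system near a pole or a zero $\la_0$ of its transfer function $R(\la)$
is described by structural indices and by the directions attached to them \cite{Kai,DN}.
Both are displayed by a compact local Smith-McMillan decomposition $RN=\hat M\Lambda$, where
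$\Lambda$ is diagonal and $N$ is a polynomial matrix with a polynomial left inverse.
Noferini and Van Dooren \cite{NV} compute it by modifying the Toeplitz rank search of \cite{VDV}.
To secure the left inverse, they supplement unitary column compressions with eliminations.
The norm of $N$ then plays the part of the growth factor in Gaussian elimination, and the
largest residuals in their tables occur when this norm is large. Their tests with large
indices show little growth.

It is natural to ask whether the growth is moderate on all well conditioned problems and,
if not, whether a better choice of eliminations would make it so. We answer both questions
negatively for matrices of full column rank. Let $s$ be the difference between the extreme
indices. Growth exponential in $s$ can be forced even when all nonzero singular values of the
Toeplitz matrices are arbitrarily close to $1$. It affects every transformation that obeys the
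column degree bounds of the rank search. It also affects every method that fixes a column as
soon as its index is found. If either restriction is relaxed by $\ell$ units, the best
worst-case growth becomes $\exp(\Theta(s/(\ell+1)))$, up to constant factors, for fixed size and
conditioning. Polynomial growth therefore requires $\ell$ to be at least of order $s/\log s$,
and this order suffices.

The obstruction is caused by unimodularity. It disappears when the matrix has a right null
space, although the rank search does not profit from this. What remains is a growth with the
normal rank $r$, which we bound by a multiple of $\sqrt r$. We construct examples that approach
this exponent as the permitted condition number increases.

Extremal growth has a long history for Gaussian elimination; see \cite{HH,SU}. For local
structure, Edelman and Ma \cite{EM} explain failures of staircase rank decisions, and Wilkening
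and Yu \cite{WY} construct unimodular Smith multipliers in exact arithmetic. Our lower bounds
concern the size of the exact answer when all rank decisions are correct. We know of no earlier
bounds of this kind for local Smith-McMillan transformations. The tools are classical, and we
credit them where they are used.

Section \ref{Sec:background} fixes the notation. Section \ref{Sec:full} proves the matching
bounds for full column rank, and Section \ref{Sec:deficient} treats the dependence on the rank.
A small example follows in Section \ref{Sec:example}, and open questions in Section
\ref{Sec:conclusion}. An approximation lemma is proved in the Appendix.

\section{Background and definitions}\label{Sec:background}

We use Euclidean and spectral norms. The spaces $H^2$ and $H^\infty$ are the vector or matrix
Hardy spaces of the unit disc, and $\|F\|_\infty$ is the essential supremum of $\|F(\la)\|$ on the
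unit circle. We write $\cO$ for the functions analytic near $0$, and $f=O(\la^k)$ when $\la^{-k}f$
is analytic at $0$.

\subsection{Frames and transformations}

Let $R$ be a rational matrix with $n$ columns and normal rank $r\ge1$. Shifting the variable and
multiplying by a power of it, we assume throughout that $\la_0=0$ and that the structural indices
are
\[ 0=\sigma_1\le\dots\le\sigma_r=s. \]
Thus $R=R_0+R_1\la+\cdots$. Put $\Lambda=\diag(\la^{\sigma_1},\dots,\la^{\sigma_r})$. The definitions
below also apply to matrices that are merely analytic at $0$.

\begin{definition}
A \emph{frame} of $R$ is a matrix $N=[x_1,\dots,x_r]\in\cO^{n\times r}$ such that
$RN=\hat M\Lambda$, where $\hat M$ is analytic and of full column rank at $0$.
A \emph{transformation} of $R$ is a polynomial frame with a polynomial left inverse.
\end{definition}

Transformations are the matrices $N_r(\la)$ of \cite{NV}. For $r=n$ they are the unimodular frames.
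Define
\[ \cL_k=\{x\in\cO^n: Rx=O(\la^k)\},\qquad \cK_k=\{x(0):x\in\cL_k\}. \]
These spaces depend only on $R_0,\dots,R_{k-1}$. Take a full local Smith form
$RN_0=M\diag(\Lambda,0)$, with $M$ and $N_0$ analytic and invertible at $0$. For $x\in\cO^n$,
\begin{equation}\label{coord}
x\in\cL_k\iff (N_0^{-1}x)_i=O(\la^{k-\sigma_i})\ \text{ for } 1\le i\le r .
\end{equation}
In particular $\dim\cK_k=n-\#\{i:\sigma_i<k\}$. Let $\cC$ be the ring of $G\in\cO^{r\times r}$ for
which $\Lambda G\Lambda^{-1}$ is analytic at $0$, that is, $G_{ij}=O(\la^{\sigma_j-\sigma_i})$.
It contains all lower triangular matrices, and its units are its elements with $G(0)$ invertible.

\begin{lemma}\label{Lem:frame}
For $N=[x_1,\dots,x_r]\in\cO^{n\times r}$, the following are equivalent:
(i) $N$ is a frame;
(ii) $x_j\in\cL_{\sigma_j}$ for all $j$, and the $x_j(0)$ are independent modulo $\cK_{s+1}$;
(iii) $G=[I_r\ \ 0]N_0^{-1}N$ is a unit of $\cC$.
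\end{lemma}
\begin{proof}
We have $RN\Lambda^{-1}=M\left[\begin{smallmatrix}\Lambda G\Lambda^{-1}\\0\end{smallmatrix}\right]$
and $\det(\Lambda G\Lambda^{-1})=\det G$, so (i) and (iii) are equivalent. For (ii), use
\eqref{coord}, which also gives $\cK_{s+1}=\ker\,[I_r\ \ 0]N_0(0)^{-1}$.
\end{proof}

When $r=n$, any frame may serve as $N_0$, and replacing $R$ by its Taylor polynomial of degree $s$
changes neither the indices nor the frames.

\subsection{Conditioning, growth and look-ahead}

Let $T_k$ be the block Toeplitz matrix of the map $x\mapsto Rx$ modulo $\la^{k+1}$, and let $\Pi$ be
the orthogonal projector onto $\cK_{s+1}^\perp$. The \emph{condition number} of $R$ and the
\emph{growth} of a polynomial frame are
\[ \cond(R)=\|T_s\|\max_{0\le k\le s}\|T_k^\dagger\|,\qquad
   g(N)=\|N\|_\infty\,\|(\Pi N(0))^\dagger\| . \]
A small $\cond(R)$ means that all the ranks that determine the indices are revealed by wide gaps
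in the singular values. If $r=n$ and $N$ is unimodular, then $\Pi=I$ and $\det N$ is constant, so
\begin{equation}\label{kappa}
g(N)\le\|N\|_\infty\|N^{-1}\|_\infty\le\|N\|_\infty^n/|\det N|\le g(N)^n .
\end{equation}

\begin{definition}
A polynomial frame has \emph{excess} $\ell$ if $\deg x_j\le\sigma_j+\ell$ for all $j$.
A \emph{method} on a class of matrices is any map that assigns a transformation to each member.
It has \emph{look-ahead} $\ell$ if, for every $j$, it assigns the same $j$th column to $R$ and $R'$
whenever $R'-R=O(\la^{\sigma_j+\ell+1})$, where $\sigma_j$ is the $j$th index of $R$.
\end{definition}

At step $k$, the algorithm of \cite{NV} adds constant multiples of $\la^{k-\sigma_j}x_j$ to the
unfinished columns, where the $x_j$ are the finished ones. It then mixes the unfinished columns
by a unitary matrix and finishes those of index $k$. Hence it has excess $0$ and look-ahead $0$.
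Its output is $N(0)U(\la)$, where $U$ is unit upper triangular and the columns of $N(0)$ are an
orthonormal basis of $\cK_{s+1}^\perp$. Its growth is therefore just $\|N\|_\infty$, which lies
between $r^{-1/2}$ and $(s+1)^{1/2}$ times the Frobenius norm reported in \cite{NV}.

We also need the unitary rank search of \cite{VDV}. Set $\Theta_0=I$ and
$\Theta_{k+1}=\Theta_k(\Pi_k+\la(I-\Pi_k))$, where $\Pi_k$ projects orthogonally onto the kernel of
$(\la^{-k}R\Theta_k)(0)$. By induction, $\Theta_k$ has degree at most $k$, is unitary on the circle,
is invertible for $\la\ne0$, and satisfies
\begin{equation}\label{theta}
\cL_k=\Theta_k\cO^n,\qquad \cL_k\cap H^2=\Theta_kH^2 .
\end{equation}

\subsection{Tools from function theory}

Besides the theorems of Schwarz, Hurwitz and Montel, we use the following facts \cite{Nik,Pel}.

\emph{Beurling-Lax.} A nonzero closed subspace of $H^2(\C^n)$ that is invariant under
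multiplication by $\la$ equals $BH^2(\C^p)$, where $B\in H^\infty$ is isometric almost everywhere on
the circle. Moreover, a bounded operator between vector $H^2$ spaces that commutes with
multiplication by $\la$ is multiplication by an $H^\infty$ matrix of the same norm.

\emph{Nehari.} For a matrix $\Phi\in L^\infty$ there is $Q\in H^\infty$ such that
$\|\Phi-Q\|_\infty$ equals the supremum of $\dist(\Phi u,H^2)$ over unit vectors $u\in H^2$.

\emph{De la Vall\'ee Poussin means.} For $f\in H^\infty$ and integers $a,b\ge0$, there is a
polynomial $f_{a,b}$ with
\begin{equation}\label{vp}
\deg f_{a,b}\le a+b,\qquad f-f_{a,b}=O(\la^{a+1}),\qquad
\|f_{a,b}\|_\infty\le\Big(1+\frac{2a}{b+1}\Big)\|f\|_\infty .
\end{equation}
Indeed, the Fej\'er mean $\mathcal F_k$, with weights $(1-j/k)_+$, is a contraction, and one takes
$((a+b+1)\mathcal F_{a+b+1}f-a\mathcal F_af)/(b+1)$. Schwarz's lemma then gives
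\begin{equation}\label{vp2}
\|f(\la)-f_{d,d}(\la)\|\le4\|f\|_\infty|\la|^{d+1},\qquad |\la|<1 .
\end{equation}
Finally, a polynomial of degree at most $d$ that is bounded by $K$ for $|\la|<\rho\le1$ is bounded
by $K\rho^{-d}$ on the unit disc.

\section{Bounding the growth of unimodular transformations}\label{Sec:full}

Let $\mathcal R(n,\gamma)$ be the class of rational matrices, normalized as above, with $n$ columns,
normal rank $n$ and $\cond(R)\le\gamma$. This is our main result.

\begin{theorem}\label{Th:main}
Fix $n\ge2$ and $\gamma>1$. There are constants $c,C>0$, depending only on $n$ and $\gamma$, such
that the following hold for every integer $\ell\ge0$.
\begin{enumerate}
\item[(a)] For every $s\ge1$ there is a real $n\times n$ polynomial matrix in $\mathcal R(n,\gamma)$,
with indices $0,\dots,0,s$, all of whose transformations of excess $\ell$ satisfy
\begin{equation}\label{lower}
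g(N)\ge\gamma^{-1/n}\exp\Big(\frac{cs}{\ell+1}\Big).
\end{equation}
\item[(b)] For every $s\ge1$, every method on $\mathcal R(n,\gamma)$ with look-ahead $\ell$ satisfies
\eqref{lower} on some $n\times n$ polynomial matrix with these indices, whatever degrees it uses.
\item[(c)] There is a method on $\mathcal R(n,\gamma)$ with look-ahead $\ell$ whose outputs have excess
$\ell$ and satisfy $g(N)\le C\exp(Cs/(\ell+1))$, where $s$ is the largest index of the input.
\end{enumerate}
\end{theorem}

\subsection{Forcing exponential growth}

The last column of $N$ must follow a prescribed direction to order $s$. If that direction falls
into the span of the other columns at a point inside the disc, then only a very large $N$ can keep
its determinant constant.

\begin{lemma}\label{Lem:meet}
Let $\cV,\cV^{-1}\in H^\infty$ and let $N$ be unimodular, all of size $n\times n$. Suppose that the
first $n-1$ entries of $\cV x_n$ are $O(\la^s)$. Let $y$ be the last row of $N^{-1}$. If the last
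entry of $y\cV^{-1}$ vanishes at $\mu$, where $|\mu|<1$, then
\[ 1\le|\mu|^s\,\|\cV\|_\infty\|\cV^{-1}\|_\infty\|N\|_\infty\|N^{-1}\|_\infty . \]
\end{lemma}
\begin{proof}
Evaluate $1=(y\cV^{-1})(\cV x_n)$ at $\mu$. Only the first $n-1$ entries of $\cV x_n$ contribute.
By Schwarz's lemma they form a vector of norm at most $|\mu|^s\|\cV\|_\infty\|N\|_\infty$.
\end{proof}

We now construct a direction that moves slowly but passes through every position. Put
$\xi=\frac14(\log\gamma)\arctan z$ for $|z|<1$, and
\[ V(z)=\begin{bmatrix}\cosh\xi&\sinh\xi\\ \sinh\xi&\cosh\xi\end{bmatrix}
\begin{bmatrix}e^{\sqrt2\xi}&0\\0&e^{-\sqrt2\xi}\end{bmatrix}. \]
This matrix has real Taylor coefficients and determinant $1$. Since
$|\operatorname{Re}\arctan z|<\pi/4$ and $(1+\sqrt2)\pi/4<2$, we have
$\|V^{\pm1}\|_\infty\le\sqrt\gamma$. Let $[v_1,v_2]$ be its first row. Then $f=[-v_2,v_1]^T$ is the
last column of $V^{-1}$. Set
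\[ \phi=v_2/v_1=e^{-2\sqrt2\xi}\tanh\xi . \]
As $z$ ranges over the upper half disc, $\xi$ ranges over a half strip around the positive
imaginary axis. The image under $\phi$ is open. It contains points of every modulus in $[0,\infty]$,
because $|\phi|=|\tan\tau|$ for $\xi=i\tau$. Replacing $\xi$ by $\xi+i\pi$ shows that it is mapped
into itself by an irrational rotation. It is therefore the whole Riemann sphere. By compactness,
there is $\rho<1$ such that $\phi$ already maps
\[ \Omega=\{z:|z|<\rho,\ \operatorname{Im}z>0\} \]
onto the sphere.

The next lemma says that a curve of low degree cannot avoid $f(\la^q)$. Avoidance of curves, and
the use of omitted values to obstruct it, are familiar from simultaneous stabilization \cite{Blo}.

\begin{lemma}\label{Lem:avoid}
There is an integer $p\ge1$, depending only on $\gamma$, with the following property. Let
$y\in\C[\la]^{1\times2}$ have degree at most $d$, let $q\ge p(d+1)$ be an integer, and let
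$\tilde f\in H^\infty$ satisfy $\|\tilde f(\la)-f(\la^q)\|_\infty\le1/p$. Then $y\tilde f$ has a zero
$\mu$ with $0<|\mu|^q<\rho$.
\end{lemma}
\begin{proof}
Suppose there is a counterexample for every $p$. The set $\{\la:\la^q\in\Omega\}$ has $q$
components, each mapped conformally onto $\Omega$. On it neither $y$ nor $\tilde f$ vanishes, and
$\psi=y_2/y_1$ never equals $-\tilde f_1/\tilde f_2$. Fix a dense sequence of distinct points
$w_1,w_2,\dots$ in $\C$. If $\psi$ is nonconstant, it takes the values $w_1,\dots,w_p$ at no more than
$pd<q$ points, so we can choose a component on which it omits them all. If $\psi$ is constant,
choose any component. Transplanting both functions to $\Omega$ gives maps $\psi_p$ and $\phi_p$ that
never agree, and $\phi_p\to\phi$ uniformly in the spherical metric.

A subsequence of the $\psi_p$ converges locally uniformly to a constant $w$. This is clear if
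infinitely many are constant. Otherwise Montel's theorem gives a limit. A nonconstant limit would
omit every $w_j$ by Hurwitz's theorem, which is impossible for an open map.

The nonconstant function $\phi$ takes the value $w$ at some point of $\Omega$. Rotate the sphere so
that $w=0$. Hurwitz's theorem shows that $\phi_p-\psi_p$ has a zero near that point for large $p$ in
the subsequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:main}(a) and (b)]
For $|\omega|\le1$ and $q\ge1$, put $\cV=\diag(I_{n-2},V(\omega\la^q))$. Let $R$ be the Taylor
polynomial of degree $s$ of $\diag(I_{n-1},\la^s)\cV$. Its indices are $0,\dots,0,s$. For $k\le s$,
the matrix $T_k$ is a partial isometry times the corresponding Toeplitz matrix of $\cV$. Its nonzero
singular values therefore lie in $[\gamma^{-1/2},\gamma^{1/2}]$, and $\cond(R)\le\gamma$.

Let $N$ be a transformation of $R$, and let $y'$ consist of the last two entries of the last row of
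$N^{-1}$. By Lemma \ref{Lem:meet} and \eqref{kappa},
\begin{equation}\label{zero}
y'(\mu)f(\omega\mu^q)=0,\quad 0<|\mu|<1\quad\Longrightarrow\quad g(N)^n\ge\gamma^{-1}|\mu|^{-s}.
\end{equation}
Up to a nonzero constant factor, the entries of $y'$ are signed maximal minors of
$[x_1,\dots,x_{n-1}]$.

For (a), take $\omega=1$ and $q=pn(\ell+1)$. Excess $\ell$ gives $\deg y'\le(n-1)\ell$. Lemma
\ref{Lem:avoid} and \eqref{zero} yield \eqref{lower} with $c=\log(1/\rho)/(pn^2)$.

For (b), take $q=\ell+1$ and $\mu=\rho^{1/q}$. The coefficients $R_0,\dots,R_\ell$ do not depend on
$\omega$, so neither do $x_1,\dots,x_{n-1}$. Thus $y'(\mu)$ is independent of $\omega$ up to a nonzero
factor. Since $\phi(\Omega)$ is the sphere, some $z\in\Omega$ satisfies $y'(\mu)f(z)=0$. Choose
$\omega=z/\rho$ and apply \eqref{zero}.
\end{proof}

For $n=2$, a small backward error does not remove the obstruction in (a). Suppose that
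$R+\Delta$ has indices $0,s$, where $\Delta\in H^\infty$ and
$\|\Delta\|_\infty\le\min(1/p,1/(2\sqrt\gamma))$. Add the first row of $\Delta$ to that of $\cV$. Then
$\|\cV\|_\infty\|\cV^{-1}\|_\infty\le3\gamma$, and the last column of the adjugate of $\cV$ can serve as
$\tilde f$. The same proof gives \eqref{lower}, with $3\gamma$ in place of $\gamma$, for all
transformations of $R+\Delta$ of excess $\ell$.

\subsection{Constructing bounded transformations}\label{Subs:bounded}

In this subsection $r=n$. We show that, without the restrictions on degree and look-ahead, the
growth can be bounded independently of the indices. We first turn an approximate frame into an
exact one.

\begin{lemma}\label{Lem:correct}
Let $F$ be a frame that is analytic in the disc $|\la|<\exp(-A/(\ell+1))$, where $A>0$. Let
$W=[w_1,\dots,w_n]$ be unimodular of degree at most $\ell$, with $\|W^{\pm1}\|\le K$ and
$\|W^{-1}F-I\|\le1/2$ in that disc. Then the sets
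\[ S_j=\Big\{x\in\cL_{\sigma_j}:\ x\in w_j+\sum_{i<j}\C[\la]w_i,\ \ \deg x\le\sigma_j+2\ell\Big\} \]
are nonempty. If $x_j$ minimizes $\|\cdot\|_\infty$ on $S_j$, then $N=[x_1,\dots,x_n]$ is a
transformation and $\|N^{\pm1}\|_\infty\le C\exp(Cs/(\ell+1))$, with $C=C(n,K,A)$.
\end{lemma}
\begin{proof}
The trailing principal minors of $W^{-1}F$ have modulus at least $2^{-n}$, and all its minors have
modulus at most $(3/2)^n$. Hence $W^{-1}F=UL$ with analytic factors, where $L$ is lower triangular
and $U$ is unit upper triangular with entries bounded by $3^n$. By Lemma \ref{Lem:frame},
$WU=FL^{-1}$ is a frame.

Apply \eqref{vp}, in the given disc and with $a=\sigma_j$ and $b=\ell$, to the entries above the
diagonal in column $j$ of $U$. Multiplication by $W$ then gives an element of $S_j$. Its norm on the
unit disc is at most
\[ Kn3^n\Big(1+\frac{2s}{\ell+1}\Big)\exp\Big(\frac{A(s+2\ell)}{\ell+1}\Big). \]
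Every choice of $x_j\in S_j$ has $\det N=\det W$, and is thus a transformation by Lemma
\ref{Lem:frame}. The bound on $N^{-1}$ follows from $|\det W|\ge K^{-n}$.
\end{proof}

Suppose that $\sigma_a<\sigma_{a+1}$, and put $h=\lceil(\sigma_{a+1}-\sigma_a)/2\rceil$. Call
$E\in H^\infty$ a \emph{splitting at $a$} if
\begin{equation}\label{split}
N_0^{-1}EN_0\in\cC,\qquad
N_0^{-1}EN_0=\begin{bmatrix}0_a&0\\ *&I_{n-a}\end{bmatrix}+O(\la^h).
\end{equation}
This does not depend on the frame $N_0$, because all elements of $\cC$ are block lower triangular
modulo $\la^h$.

\begin{lemma}\label{Lem:split}
At each such $a$ there is a splitting with $\|E\|_\infty\le1+\cond(R)$.
\end{lemma}
\begin{proof}
Assume first that $\sigma_{a+1}-\sigma_a=2h$, and let $k=\sigma_a+h$. Consider the subspaces $\cX=H^2$
and $\cY=\la^{k-s}\Theta_sH^2$ of $\la^{k-s}H^2$. By \eqref{coord} and \eqref{theta}, an element $y$ of
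$\la^{k-s}H^2$ lies in $\cY$ exactly when $(N_0^{-1}y)_i=O(\la^{k-\sigma_i})$ for all $i$. Thus
$\cX\cap\cY=\Theta_kH^2$. The sum $\cX+\cY$ is shift invariant and lies between $H^2$ and
$\la^{k-s}H^2$. So it is closed and equals $\Psi H^2$, where $\Psi$ is unitary on the circle and
$\Psi^{-1}\in H^\infty$.

Let $z=x+y$ with $x\in\cX$ and $y\in\cY$. Since $Ry=O(\la^k)$, the coefficients of $Rx$ and $Rz$ of
order less than $k$ agree. Those of $Rz$ are obtained by applying $T_{s-1}$ to the coefficients of
$z$ of orders $k-s,\dots,k-1$. Therefore
\begin{equation}\label{angle}
\dist(x,\cX\cap\cY)\le\|T_{k-1}^\dagger\|\|T_{s-1}\|\|z\|_2,\qquad
\dist(y,\cX\cap\cY)\le(1+\cond(R))\|z\|_2 .
\end{equation}

Let $E_0$ be the Taylor polynomial of degree $2s$ of $N_0\diag(0_a,I_{n-a})N_0^{-1}$. It is a
splitting, and both $E_0\cX$ and $(I-E_0)\cY$ lie in $\cX\cap\cY$. Hence $E_0z-y\in\cX\cap\cY$. By
\eqref{angle} and Nehari's theorem for $\Theta_k^{-1}E_0\Psi$, there is $Q\in H^\infty$ such that
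$E=E_0-\Theta_kQ\Psi^{-1}$ has norm at most $1+\cond(R)$.

The difference $E-E_0$ maps $\cX+\cY$ into $\cX\cap\cY$. Apply it to $\la^{-(\sigma_j-k)_+}$ times the
Taylor polynomial of degree $2s$ of column $j$ of $N_0$. This shows that entry $(i,j)$ of
$N_0^{-1}(E-E_0)N_0$ vanishes to order at least $(k-\sigma_i)_++(\sigma_j-k)_+$. This number is at
least $\sigma_j-\sigma_i$, and it is at least $h$ if $i\le a$ or $j>a$. Thus $E$ is a splitting.

If the gap is odd, apply the above to $R(\la^2)$. Its indices are $2\sigma_j$. Up to permutations, its
Toeplitz matrices are direct sums of those of $R$, so it has the same condition number. Since
$N_0(\la^2)$ is even, the even part of the resulting splitting has the form $E(\la^2)$ with $E$ as
required.
\end{proof}

\begin{theorem}\label{Th:bounded}
Every $R\in\mathcal R(n,\gamma)$ has a transformation for which $\|N\|_\infty$ and $\|N^{-1}\|_\infty$
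are bounded in terms of $n$ and $\gamma$ alone.
\end{theorem}
\begin{proof}
By Lemma \ref{Lem:split}, it suffices to prove the following by induction on $n$. If $R$ is analytic
at $0$ and has splittings of norm at most $K\ge1$ at all its gaps, then it has a transformation with
$N^{\pm1}$ bounded in terms of $n$ and $K$. If $s=0$, and in particular if $n=1$, take $N=I$.

Otherwise, let $E$ be the splitting at a largest gap $a$, so that $h\ge s/(2n)$. By \eqref{split},
$E^2-E=O(\la^h)$. Define $\tau$ by $\tau^{-h}=8(K^2+K)$ and replace $\la$ by $\tau\la$ in all matrices.
The splittings keep their bounds, and Schwarz's lemma now gives $\|E^2-E\|_\infty\le1/8$. The
binomial series defines
\[ J=\tfrac12I+(E-\tfrac12I)\big(I+4(E^2-E)\big)^{-1/2}. \]
We have $J^2=J$, $J-E=O(\la^h)$ and $\|J\|_\infty,\|I-J\|_\infty\le3K$. Also $N_0^{-1}JN_0\in\cC$, since
$J$ is a uniform limit of polynomials in $E$.

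We diagonalize $J$ as in the usual proof of Tolokonnikov's lemma \cite{Nik}. By Beurling-Lax,
$(I-J)H^2=B_1H^2$ and $JH^2=B_2H^2$, with $B_1,B_2$ isometric on the circle. Multiplication by
$B=[B_1,B_2]$ is a bijection of norm at most $\sqrt2$, whose inverse has norm at most $3\sqrt2K$.
Hence $B$ is square, $B^{-1}\in H^\infty$, and $B^{-1}JB=\diag(0_a,I_{n-a})$.

Multiply the first $a$ columns of $N_0$ by $I-J$ and the others by $J$. By \eqref{split} and Lemma
\ref{Lem:frame}, the result is a frame. It has the form $B\diag(N_1,N_2)$. Partition
$\Lambda=\diag(\Lambda_1,\Lambda_2)$ accordingly, and consider $\Lambda_1N_1^{-1}$ and
$\la^{-\sigma_{a+1}}\Lambda_2N_2^{-1}$, which have frames $N_1$ and $N_2$. Each of their gaps is a gap of
$R$. If $E'$ is the splitting of $R$ there, the relevant diagonal block of $B^{-1}E'B$ is a splitting
for the smaller matrix, of norm at most $6K^2$.

By induction the two smaller matrices have frames $F_1,F_2$ that are bounded together with their
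inverses. The same is then true of the frame $F=B\diag(F_1,F_2)$ of $R$. Divide its last column by
$\det F$. Lemmas \ref{Lem:runge} and \ref{Lem:correct}, with $\ell=s$, give a transformation of degree
at most $3s$ that is bounded together with its inverse. Undoing the scaling preserves its determinant
and multiplies its norm by at most $\tau^{-3s}\le(8K^2+8K)^{6n}$. Its inverse is then bounded by
\eqref{kappa}.
\end{proof}

\subsection{Limiting the degree and the look-ahead}

\begin{proof}[Proof of Theorem \ref{Th:main}(c)]
All constants in this proof depend only on $n$ and $\gamma$. For every finite list of coefficients
that begins the expansion of a member of $\mathcal R(n,\gamma)$, select one such member and a
transformation of it as in Theorem \ref{Th:bounded}. Likewise, fix once and for all the choices of
approximants and minimizers below.

Put $h=\lfloor\ell/(2n)\rfloor$. Given $R$, let $a_1<\dots<a_{t-1}$ be the positions $a$ with
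$\sigma_{a+1}-\sigma_a>h$, and set $a_0=0$ and $a_t=n$. The columns $a_{i-1}+1,\dots,a_i$ form cluster
$i$. Let $k_i=\sigma_{a_i}+h$. The list $R_0,\dots,R_{k_i}$ determines $\cL_k$ for $k\le k_i+1$. Hence
it determines the indices not exceeding $k_i$, and the first $i$ clusters. Let $F_i$ be the
transformation selected for this list.

Let $b\le i\le j$. The last $n-a_b$ columns of $F_i$ lie in $\cL_{k_b+1}$. By \eqref{coord} for the
frame $F_j$, the upper right $a_b\times(n-a_b)$ block of $F_j^{-1}F_i$ is $O(\la^{h+1})$. In the disc
$|\la|^{h+1}<\varepsilon$, its norm is thus at most a constant times $\varepsilon$. Now $F_j^{-1}F_i$ is
bounded and its determinant is bounded away from zero. For a sufficiently small constant
$\varepsilon$, the determinant of its $i$th diagonal block is therefore bounded away from zero in this
disc.

Form $H_j$ by taking cluster $i$ from $F_i$ for each $i<j$, and all remaining columns from $F_j$. Up
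to terms of order $\varepsilon$, the matrix $F_j^{-1}H_j$ is block lower triangular. Its diagonal
consists of the blocks just considered and an identity block. After decreasing $\varepsilon$, the
matrices $H_j^{\pm1}$ are bounded in the disc. Divide the last column of $H_j$ by $\det H_j$, and put
$H_0=I$. By Lemma \ref{Lem:frame}, $H_t$ is a frame of $R$.

The first $a_{j-1}$ columns of $H_{j-1}^{-1}H_j$ are those of the identity. Apply Lemma \ref{Lem:runge}
in this disc to approximate $H_{j-1}^{-1}H_j$ by a unimodular $W_j$ of degree at most $h$ that has the
same first $a_{j-1}$ columns. With a small enough constant tolerance, $W=W_1\cdots W_t$ and its inverse
are bounded, and $\|W^{-1}H_t-I\|\le1/2$, in a disc $|\la|<\exp(-A/(h+1))$ with $A$ constant.

Lemma \ref{Lem:correct}, with $nh$ and $nA$ in place of $\ell$ and $A$, now gives a transformation of
excess $2nh\le\ell$. Its growth has the claimed bound, because $nh+1\ge(\ell+1)/(2n)$.

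Finally, the first $a_i$ columns of $W$ are those of $W_1\cdots W_i$. If column $j$ belongs to cluster
$i$, then $S_j$, and hence $x_j$, is determined by $R_0,\dots,R_{k_i}$. Since
$k_i\le\sigma_j+nh\le\sigma_j+\ell$, the method has look-ahead $\ell$.
\end{proof}

\section{Exploiting a null space}\label{Sec:deficient}

Append zero columns to the matrix of Theorem \ref{Th:main}(a) with $\ell=0$. The output of the rank
search takes its values in $\cK_{s+1}^\perp$, so it is a transformation of the original matrix padded
with zero rows. Its growth is therefore still exponential. In this case, however, much better
transformations exist.

\begin{theorem}\label{Th:rank}
Let $\gamma>1$ and $\alpha=\frac1\pi\arccos(1/\gamma)$.
\begin{enumerate}
\item[(a)] Every $R$ of normal rank $r$ with $\cond(R)\le\gamma$ has a polynomial frame of excess $0$
with $g(N)\le2\gamma\sqrt r$. If $r<n$, it can be chosen to be a transformation.
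\item[(b)] For all $n\ge r\ge1$ there is a real $r\times n$ polynomial matrix with $\cond(R)\le\gamma$ and
indices $0,2,\dots,2r-2$, all of whose polynomial frames satisfy $g(N)\ge r^\alpha/(1+\alpha)$.
\end{enumerate}
\end{theorem}

Thus no $\gamma>1$ permits a bound independent of the dimension. Since $\alpha\to1/2$ as
$\gamma\to\infty$, no bound $C(\gamma)r^\beta$ with a fixed $\beta<1/2$ can replace the one in (a).

\begin{proof}[Proof of (a)]
Choose orthonormal vectors $c_j\in\cK_{\sigma_j}\cap\cK_{\sigma_j+1}^\perp$, $1\le j\le r$. They span
$\cK_{s+1}^\perp$. Fix $j$ and put $k=\sigma_j$. There is a polynomial $z$ with $c_j+\la z\in\cL_k$ and
$\|z\|_2\le\gamma$. Indeed, for $k\le1$ take $z=0$. For $k\ge2$ the condition is a consistent linear
system with matrix $T_{k-2}$ and right hand side of norm at most $\|T_s\|$.

Write $c_j+\la z=\Theta_ku$ with $u\in H^2$, and let $b_j=u(0)$. Then $\|b_j\|\le\sqrt{1+\gamma^2}$. The
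vector $x_j=\Theta_kb_j$ lies in $\cL_k$, has degree at most $k$, equals $c_j$ at $0$, and has norm
$\|b_j\|$ on the circle. These columns form a frame with
$g(N)\le\sqrt{r(1+\gamma^2)}<2\gamma\sqrt r$.

Now let $r<n$. For each $\la\ne0$, the map $b=[b_1,\dots,b_r]\mapsto N(\la)$ is a linear bijection of
$\C^{n\times r}$. The rank deficient matrices have codimension $n-r+1\ge2$. So the pairs $(\la,b)$ with
$\la\ne0$ and $N(\la)$ rank deficient form an algebraic set of dimension at most $nr-1$. An arbitrarily
small change of $b$ therefore gives a frame of full column rank at every $\la\in\C$. Such a polynomial
matrix has a polynomial left inverse.
\end{proof}

For (b) we use a classical Cauchy-Toeplitz matrix, whose symbol has a single jump \cite{BS}. Power
laws of this kind also underlie the conditional bases used in \cite{STW}. What is needed here is to
show that every polynomial frame inherits the growth of a triangular factor.

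\begin{proof}[Proof of (b)]
It suffices to take $n=r$, since appending zero columns changes neither $\cond(R)$ nor the infimum of
$g$ over polynomial frames. Number rows and columns from $0$, and set
\[ U_{ij}=\frac{\sin\pi\alpha}{\pi(i-j+\alpha)},\qquad D=\diag(1,\la,\dots,\la^{r-1}),\qquad R=DUD. \]
The Toeplitz matrix $U$ has symbol $e^{i\alpha(\pi-\theta)}$, $0<\theta<2\pi$. Hence $\|U\|\le1$ and
$(U+U^*)/2\ge\cos(\pi\alpha)I=\gamma^{-1}I$. All singular values of every leading rectangular submatrix
of $U$ thus lie in $[\gamma^{-1},1]$.

The matrix $R$ sends $\la^{w-j}\mathbf e_j$ to $\sum_iU_{ij}\la^{w+i}\mathbf e_i$. Grouping by $w$ shows
that, up to permutations and zero rows and columns, $T_k$ is the direct sum over $0\le w\le k$ of the
submatrices of $U$ with $i\le k-w$ and $j\le w$. So $\cond(R)\le\gamma$.

Define an upper triangular matrix $X$ by the partial fraction expansions
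\[ \sum_{k\le j}\frac{X_{kj}}{z-k+\alpha}
=d_j\frac{\prod_{i<j}(z-i)}{\prod_{k\le j}(z-k+\alpha)},\qquad
d_j=\prod_{k=1}^j\Big(1-\frac\alpha k\Big)^{-1}\ge(j+1)^\alpha . \]
The residue at $j-\alpha$ gives $X_{jj}=1$. The values at $z=0,\dots,j-1$ show that $UX$ is lower
triangular. Letting $z\to\infty$ shows that column $j$ of $X$ sums to $d_j$. Testing $X$ on the vector
of ones, we obtain
\[ \|X\|\ge\frac1r\sum_{j=0}^{r-1}d_j\ge\frac{r^\alpha}{1+\alpha}. \]

The matrices $N_0=D^{-1}XD$ and $DUXD^{-1}$ are unimodular, $N_0(0)=I$, and $RN_0=(DUXD^{-1})D^2$. Thus
the indices are as stated. By Lemma \ref{Lem:frame}, any polynomial frame is $N=N_0G$ with
$G_{ij}=O(\la^{2(j-i)})$ for $j>i$. It follows that $(DGD^{-1})_{ij}=O(\la^{|i-j|})$. Consequently
$DND^{-1}=X\,DGD^{-1}$ is a polynomial whose value at $0$ is $X\Gamma$, where $\Gamma$ is the diagonal
part of $G(0)$. As $D$ is unitary on the circle, the maximum principle gives
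$\|N\|_\infty\ge\|X\Gamma\|$. Finally, $N(0)=G(0)$ is triangular, so $\|N(0)^{-1}\|\ge\|\Gamma^{-1}\|$.
Therefore $g(N)\ge\|X\|$.
\end{proof}

\section{An explicit example}\label{Sec:example}

Exponential growth already occurs with small integer coefficients. For $s\ge3$, let
\[ R(\la)=\begin{bmatrix}1&0\\0&\la^s\end{bmatrix}\cV(\la),\qquad
\cV(\la)=\begin{bmatrix}1+4\la&4\la^2\\-4&1-4\la\end{bmatrix}. \]
Here $\det\cV=1$, and the squared Frobenius norm of $\cV$ on the circle is $66$. Hence $\cond(R)\le66$,
and $\cV^{-1}$ is a transformation of degree $2$ with growth at most $66$.

Up to column factors of modulus one, the rank search returns
\[ N(\la)=\begin{bmatrix}1&\sum_{k=2}^s(-4)^{k-1}\la^k\\0&1\end{bmatrix},\qquad g(N)\ge4^{s-1}, \]
since its eliminations cancel the first entry of $Rx_2$ through order $s$. In particular, its output
need not have minimal degree.

No other constant first column avoids exponential growth. With such a column, the last row of $N^{-1}$
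is a constant $[a,b]\ne0$, and the function in Lemma \ref{Lem:meet} is $-4a\la^2+b(1+4\la)$. If $b=0$ it
vanishes at $0$. Otherwise the reciprocals of its at most two roots sum to $-4$. In both cases it has a
root with $|\mu|\le1/2$, so $g(N)^2\ge2^s/66$.

\section{Conclusions}\label{Sec:conclusion}

For full column rank and fixed size and conditioning, we have determined, up to constants, the
logarithm of the best worst-case growth as a function of the excess or the look-ahead. A variant of the
Toeplitz rank search can have polynomial worst-case growth only if it relaxes both restrictions by an
amount of order at least $s/\log s$. With a right null space, growth at most $2\gamma\sqrt r$ is possible
at excess zero, and some power of $r$ is unavoidable.

These results concern the size of exact transformations. We do not claim an efficient or backward
stable implementation of Theorem \ref{Th:main}(c), and Theorem \ref{Th:rank}(a) does not bound the
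polynomial left inverse. We leave open whether the constant in Theorem \ref{Th:bounded} can be taken
polynomial in $n$ and $\gamma$, and whether $\alpha$ is the exact exponent in Theorem \ref{Th:rank} for each
fixed $\gamma$.

\appendix
\section{Approximation by unimodular matrices}

Nonlinear Runge theorems for bounded analytic maps are studied in \cite{Bru}. We need polynomial
approximants with constant determinant and controlled degree. The proof uses the standard factorization
into elementary matrices, with a different truncation degree at each scale.

\begin{lemma}\label{Lem:runge}
For $n\ge1$, $K\ge1$ and $\eta>0$ there is $A>0$ with the following property. Let $F,F^{-1}\in H^\infty$ be
$n\times n$, with $\det F$ constant and $\|F^{\pm1}\|_\infty\le K$. For every integer $\ell\ge0$ there is a
unimodular $W$ of degree at most $\ell$ such that
\[ \|W(\la)-F(\la)\|\le\eta\qquad\text{for }|\la|\le\exp(-A/(\ell+1)). \]
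If the first $a<n$ columns of $F$ are those of the identity, $W$ can be chosen to share them.
\end{lemma}
\begin{proof}
The case $n=1$ is trivial. Let $1/2<\theta<1$, and put $t_j=1-\theta^j$, $F_j(z)=F(t_jz)$ and
$G_j=F_{j-1}^{-1}F_j$. In the disc $|z|<1+\theta^j/2$ we have $|t_jz|<1-\theta^j/2$. Cauchy's estimate for
$F'$ gives $\|G_j-I\|\le6K^2(1-\theta)$ there. Also $\det G_j=1$.

The matrices $\mathbf e_i\mathbf e_k^T$, $i\ne k$, and
$(\mathbf e_i+\mathbf e_{i+1})(\mathbf e_i-\mathbf e_{i+1})^T$ form a basis $Z_1,\dots,Z_{n^2-1}$ of the
traceless matrices, and $Z_\nu^2=0$. By the inverse function theorem, $u\mapsto\prod_\nu(I+u_\nu Z_\nu)$ is a
holomorphic chart of $SL_n(\C)$ at $I$. We can therefore fix $\theta=\theta(n,K)$ so that
\[ G_j(z)=\prod_\nu\big(I+u_{j\nu}(z)Z_\nu\big),\qquad |z|<1+\theta^j/2, \]
with analytic functions $u_{j\nu}$ of modulus at most $1$.

Given $J\ge1$ and $\beta\ge1$, put $d_j=\lceil\beta(J-j+1)\theta^{-j}\rceil$ for $1\le j\le J$. Replace each
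$u_{j\nu}$ by the polynomial of degree at most $2d_j$ that \eqref{vp2} supplies in this disc. We obtain
polynomial matrices $\tilde G_j$ of determinant $1$. Since $\log(1+x/2)\ge x/3$ on $[0,1]$, they satisfy
\[ \|\tilde G_j(z)-G_j(z)\|\le\varepsilon_j:=C_ne^{-\beta(J-j+1)/3},\qquad|z|\le1, \]
where $C_n$ depends only on $n$. The unimodular matrix
\[ \tilde W=F(0)\tilde G_1\cdots\tilde G_J
=(F_0\tilde G_1F_1^{-1})\cdots(F_{J-1}\tilde G_JF_J^{-1})\,F_J \]
differs from $F_J$ on the unit disc by at most $K(\exp(K^2\sum_j\varepsilon_j)-1)$. Choose $\beta$,
independently of $J$, to make this at most $\eta$. The degree of $\tilde W$ is at most
$2n^2\sum_jd_j\le B\theta^{-J}$, where $B=B(n,K,\eta)$.

If $\ell\ge B/\theta$, take the largest $J$ with $B\theta^{-J}\le\ell$, and set $W(\la)=\tilde W(\la/t_J)$. The
error is at most $\eta$ for $|\la|\le t_J$, and
\[ \log(1/t_J)\le\frac{\theta^J}{1-\theta}\le\frac{B}{\theta(1-\theta)\ell}. \]
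If $\ell<B/\theta$, take $W=F(0)$, whose error is at most $2K|\la|$. One sufficiently large $A$ covers both
cases.

For the last assertion, apply the above to the trailing diagonal block of $F$. Approximate the block above
it using \eqref{vp2} with $d=\lfloor\ell/2\rfloor$, and increase $A$ if necessary.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Blo} V. Blondel, \emph{Simultaneous Stabilization of Linear Systems}, Springer, 1994.
\bibitem{BS} A. B\"ottcher and B. Silbermann, \emph{Analysis of Toeplitz Operators}, 2nd ed., Springer, 2006.
\bibitem{Bru} A. Brudnyi, Dense stable rank and Runge type approximation theorems for $H^\infty$ maps,
arXiv:2006.04179.
\bibitem{DN} F. M. Dopico and V. Noferini, Root polynomials and their role in the theory of matrix
polynomials, \emph{Linear Algebra Appl.} 584 (2020), 37--78.
\bibitem{EM} A. Edelman and Y. Ma, Staircase failures explained by orthogonal versal forms,
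\emph{SIAM J. Matrix Anal. Appl.} 21 (2000), 1004--1025.
\bibitem{HH} N. J. Higham and D. J. Higham, Large growth factors in Gaussian elimination with pivoting,
\emph{SIAM J. Matrix Anal. Appl.} 10 (1989), 155--164.
\bibitem{Kai} T. Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.
\bibitem{Nik} N. K. Nikol'skii, \emph{Treatise on the Shift Operator}, Springer, 1986.
\bibitem{NV} V. Noferini and P. Van Dooren, Computing a compact local Smith-McMillan form,
\emph{Linear Multilinear Algebra} 73 (2025), 305--321. References here are to the 2023 preprint.
\bibitem{Pel} V. V. Peller, \emph{Hankel Operators and Their Applications}, Springer, 2003.
\bibitem{SU} R. Shah and J. Urschel, Entry growth in Gaussian elimination, preprint.
\bibitem{STW} M. N. Spijker, S. Tracogna and B. D. Welfert, About the sharpness of the stability estimates
in the Kreiss matrix theorem, \emph{Math. Comp.} 72 (2003), 697--713.
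\bibitem{VDV} P. Van Dooren, P. Dewilde and J. Vandewalle, On the determination of the Smith-Macmillan form
of a rational matrix from its Laurent expansion, \emph{IEEE Trans. Circuits Syst.} 26 (1979), 180--189.
\bibitem{WY} J. Wilkening and J. Yu, A local construction of the Smith normal form of a matrix polynomial,
\emph{J. Symbolic Comput.} 46 (2011), 1--22.
\end{thebibliography}

\end{document}
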